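\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\operatorname{Av}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Finite-Time Analysis of Two-Timescale Critic-Actor\\
for Average Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Critic-actor algorithms update the policy on a faster timescale than the value
estimate. For average reward MDPs with a linear critic, Panda and Bhatnagar
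bounded the mean squared error of the critic and obtained a sample complexity of
$\tilde{\cO}(\epsilon^{-(2+\delta)})$ for any $\delta>0$. We give a short,
self-contained proof of their bound. One drift inequality, derived from the
Poisson equation, is applied once to each of the three recursions. The proof
removes the logarithmic factors, two regularity assumptions and the restriction
on the step-size constants. We also examine their Lipschitz condition on the
score function, which compares different state-action pairs and turns out to
force a constant policy. Our proof needs only a weaker ascent condition, under
which the policy can move. A four-state example shows that the bound is false
under the usual Lipschitz condition alone.
\end{abstract}

\section{Introduction}

An actor-critic (AC) method learns a policy and an estimate of its value function
from the same stream of data. Usually the critic takes the larger steps, so that
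it can keep up with the policy. A critic-actor (CA) method gives the larger steps
to the actor. The critic must then follow a target that may move faster than it
does, and it is no longer clear that its error tends to zero.

\citet{pb} studied CA with a linear critic under the average reward criterion.
Their actor $\theta_k$ takes steps of order $k^{-\nu}$ and their critic $v_k$
takes steps of order $k^{-\sigma}$, with $\nu<\sigma$. Let $v^*(\theta)$ be the
temporal difference (TD) fixed point of the policy $\pi_\theta$, and let $\tau_t$
be a mixing time. Their main theorem (``Convergence of critic'') states that
\begin{equation}\label{eq:PB}
\frac{1}{1+t-\tau_t}\sum_{k=\tau_t}^{t}\EE\|v_k-v^*(\theta_k)\|^2
=\cO(t^{\sigma-2\nu}\log^2t)+\cO(t^{2\sigma-\nu-1})+\cO(t^{2\sigma-3\nu}\log^2t).
\end{equation}
The proof has seven lemmas and ten sub-lemmas, several of which rest on earlier
papers. It compares the trajectory with an auxiliary Markov chain separately for
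each noise term, and then solves coupled inequalities for the errors.

We prove \eqref{eq:PB} from two short lemmas. The saving has two sources. First,
all the noise terms have the same form, and the Poisson equation turns any term of
that form into a telescoping sum plus a second-order remainder. Second, the score
function has mean zero, so the error in the average reward estimate does not enter
the mean update of the actor. The three errors can therefore be bounded one after
another, with no coupled system to solve.

\medskip
\noindent\textit{\textbf{Main Contributions:}}\\
(\textit{a}) We prove \eqref{eq:PB} under its original hypotheses, and without the
logarithms (Theorem~\ref{thm:critic} and Corollary~\ref{cor:PB}). No result from
the reinforcement learning or stochastic approximation literature is invoked.\\
(\textit{b}) We observe that one of the original hypotheses, condition
\eqref{eq:cross} below, forces the score function to vanish. Our argument does not
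depend on this degeneracy. It uses only an ascent condition
(Assumption~\ref{as:ascent}), which follows from \eqref{eq:cross} and also holds
in some problems where the actor learns.\\
(\textit{c}) We show that some condition of this kind is needed. If
\eqref{eq:cross} is simply replaced by the usual Lipschitz condition, then
\eqref{eq:PB} is false for every admissible choice of step-sizes
(Theorem~\ref{thm:example}).

\medskip
The almost sure convergence results of \citet{pb} are separate from
\eqref{eq:PB} and are not treated here.

\medskip
\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\one$ for
the all-ones vector. Constants in $\cO(\cdot)$ are deterministic. They may depend
on the problem data, the step-size parameters and the initial values, but not on
time. The symbol $\tilde{\cO}$ also hides logarithms. For random variables $X_k$
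we put
\[
\Av_t[X_k]=\frac1t\sum_{k=1}^{t}\EE X_k .
\]
A function is \emph{regular} if it is bounded and Lipschitz. It is \emph{smooth}
if both it and its derivative are regular.

\section{Related Work}

The exchange of the two timescales was proposed by \citet{bbg} for tabular
discounted problems. The analysis of \citet{pb} builds on those of two-timescale
AC by \citet{wu} and single-timescale AC by \citet{cz}. It handles Markov noise
with the auxiliary chain of \citet{zou}. Our one-step expansions of the errors are
the ones used in these papers. In particular, the idea of linearising $v^*$ along
the actor step is taken from \citet{csy} and \citet{cz}.

In a sequel, \citet{pb2} note that \eqref{eq:cross} fails for softmax policies.
They state bounds under the usual Lipschitz condition, for step-sizes separated
only by a logarithmic factor and with an additional lower bound on the scores. Our
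counterexample concerns the setting of \citet{pb}, and does not satisfy that lower
bound. Table~\ref{tab} summarises the position for polynomially separated
step-sizes.

\begin{table}[t]
\centering\small
\caption{The critic error of two-timescale CA with $\nu=1/2$ and
$\sigma=1/2+\kappa$, where $0<\kappa<1/4$.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Reference & Condition on the actor & Averaged squared error\\
\midrule
\citet{pb} & Condition \eqref{eq:cross} & $\cO(t^{2\kappa-1/2}\log^2t)$\\
Corollary~\ref{cor:PB} & Condition \eqref{eq:cross} & $\cO(t^{\kappa-1/2})$\\
Theorem~\ref{thm:critic} & Usual Lipschitz condition and ascent & $\cO(t^{2\kappa-1/2})$\\
Theorem~\ref{thm:example} & Usual Lipschitz condition only & Need not tend to zero\\
\bottomrule
\end{tabular}
\end{table}

The Poisson equation is a classical tool for Markov noise \citep{bmp}, and
\citet{kt} used it for AC. The closest work in method is that of \citet{kmmw}, who
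combine it with a Lyapunov function to obtain finite-time bounds for a single
recursion. Our Lemma~\ref{lem:drift} is a variant of their argument that allows
two step-sizes. Our ascent condition is their assumption A1 with no bias term,
required uniformly in the critic parameter. Lemma~\ref{lem:smooth} is standard
perturbation theory for finite chains \citep{schweitzer,kemeny}. For TD learning
with a fixed policy, see \citet{brs} and the simplified analysis of \citet{mitra}.
Our counterexample is related in spirit to the observation of \citet{nt} that a
commonly used policy update is not the gradient of any objective.

\section{The Framework and Algorithm}

The model and the algorithm are those of \citet{pb}.

\subsection{Markov Decision Process}

The state space $S$ and the action space $A$ are finite. The transition
probabilities are $P(s'|s,a)$ and the rewards satisfy $|r(s,a)|\le U_r$. The
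policy $\pi_\theta(a|s)$ is positive and differentiable in $\theta\in\RR^d$, with
score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. Differentiating
$\sum_a\pi_\theta(a|s)=1$ gives
\begin{equation}\label{eq:score}
\sum_a\pi_\theta(a|s)\,\psi_\theta(s,a)=0 .
\end{equation}
Let $P_\theta(s,s')=\sum_a\pi_\theta(a|s)P(s'|s,a)$, and let $\mu_\theta$ be the
stationary distribution of this matrix. We write $\EE_\theta$ for the expectation
over a transition $\xi=(s,a,s')$ with $s\sim\mu_\theta$,
$a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. The average reward is
$L(\theta)=\EE_\theta[r(s,a)]$. The differential value function is
$V^\theta(s)=\sum_{n\ge0}\EE[r(s_n,a_n)-L(\theta)\mid s_0=s]$, with actions drawn
from $\pi_\theta$.

\subsection{Function Approximation}

The critic approximates $V^\theta(s)$ by $\phi(s)^\top v$, for given features
$\phi:S\to\RR^{d_1}$. Its target $v^*(\theta)$ is the solution of
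$\Ab_\theta v+\bb_\theta=0$, where
\[
\Ab_\theta=\EE_\theta\big[\phi(s)(\phi(s')-\phi(s))^\top\big],\qquad
\bb_\theta=\EE_\theta\big[(r(s,a)-L(\theta))\phi(s)\big].
\]

\subsection{Two-Timescale Critic-Actor Algorithm}

Let $\Gamma$ be the Euclidean projection onto a compact convex set
$C\subset\RR^{d_1}$. Fix $L_0$, $\theta_0$ and $v_0$, and draw $s_0$ from any
distribution. At time $k$, the algorithm samples
$a_k\sim\pi_{\theta_k}(\cdot|s_k)$ and $s_{k+1}\sim P(\cdot|s_k,a_k)$. With
$r_k=r(s_k,a_k)$ and $\psi_k=\psi_{\theta_k}(s_k,a_k)$, it then computes
\begin{align*}
\delta_k&=r_k-L_k+(\phi(s_{k+1})-\phi(s_k))^\top v_k,
& L_{k+1}&=L_k+\gamma_k(r_k-L_k),\\
v_{k+1}&=\Gamma\big(v_k+\beta_k\delta_k\phi(s_k)\big),
& \theta_{k+1}&=\theta_k+\alpha_k\delta_k\psi_k .
\end{align*}
The step-sizes are
\[
\alpha_k=\frac{c_\alpha}{(1+k)^{\nu}},\qquad
\beta_k=\frac{c_\beta}{(1+k)^{\sigma}},\qquad
\gamma_k=\frac{c_\gamma}{(1+k)^{\nu}},
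\]
where $0<\nu<\sigma<1$ and $c_\alpha,c_\beta,c_\gamma>0$ are arbitrary.

Put $q_v(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)\phi(s')^\top v$. The mean direction of the
actor is
\begin{equation}\label{eq:M}
\begin{aligned}
M(\theta,v)&=\EE_\theta\Big[\big(r(s,a)-L(\theta)+(\phi(s')-\phi(s))^\top v\big)
\psi_\theta(s,a)\Big]\\
&=\sum_s\mu_\theta(s)\sum_a q_v(s,a)\,\nabla\pi_\theta(a|s),
\end{aligned}
\end{equation}
where the second equality follows from \eqref{eq:score}.

\section{Finite-Time Analysis}

This section gives the assumptions and the results. Complete proofs of the
theorems are in the Appendix.

\begin{assumption}\label{as:feat}
$\|\phi(s)\|\le1$ for all $s\in S$.
\end{assumption}

\begin{assumption}\label{as:neg}
There is $\lambda>0$ such that $u^\top\Ab_\theta u\le-\lambda\|u\|^2$ for all $u$
and $\theta$. Moreover, $v^*(\theta)\in C$ for all $\theta$.
\end{assumption}

This is the form in which \citet{pb} use negative definiteness. They assume
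$v^*(\theta)\in C$ within their proof of \eqref{eq:PB}; a projected critic cannot
approach a target outside $C$.

\begin{assumption}[Uniform ergodicity]\label{as:erg}
There are $b>0$ and $\rho\in(0,1)$ such that
$\frac12\sum_{s'}|P_\theta^n(s,s')-\mu_\theta(s')|\le b\rho^n$ for all $\theta$,
$s$ and $n\ge0$.
\end{assumption}

The mixing time in \eqref{eq:PB} is
$\tau_t=\min\{n\ge0: b\rho^{n-1}\le\min(\alpha_t,\beta_t,\gamma_t)\}$, which is of
order $\log t$. We need it only to state the result in its original form.

\begin{assumption}\label{as:score}
For each $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is bounded and
Lipschitz.
\end{assumption}

This is the usual Lipschitz condition \citep{wu,cz}. \citet{pb} assume more,
namely that
\begin{equation}\label{eq:cross}
\|\psi_{\theta_1}(s,a)-\psi_{\theta_2}(s',a')\|\le K\|\theta_1-\theta_2\|
\qquad\text{for all }\theta_1,\theta_2,\ s,s',\ a,a'.
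\end{equation}
They use this in their bound for the actor (the terms $I_6+I_7$ there), to compare
the scores at $(s_k,a_k)$ and $(s_{k+1},a_{k+1})$. We replace \eqref{eq:cross} by
the following weaker condition.

\begin{assumption}[Ascent]\label{as:ascent}
There is a smooth $F:\RR^d\to\RR$ such that
$\langle\nabla F(\theta),M(\theta,v)\rangle\ge\|M(\theta,v)\|^2$ for all $\theta$
and all $v\in C$.
\end{assumption}

The assumption is restrictive, since one $F$ must serve for every $v\in C$. It
holds in each of the following cases.
\begin{enumerate}
\item[(i)] \emph{Condition \eqref{eq:cross} holds.} Taking $\theta_1=\theta_2$
shows that $\psi_\theta(s,a)$ does not depend on $(s,a)$. By \eqref{eq:score} it
is then zero. Thus the policy is constant, $M=0$, and we may take $F=0$.
\item[(ii)] \emph{Actions affect the rewards but not the transitions.} Then
$\mu_\theta$ is constant and \eqref{eq:M} gives $M=\nabla L$. We may take $F=L$,
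which is smooth by Lemma~\ref{lem:smooth}.
\item[(iii)] \emph{There are two actions, the policy is tabular softmax, and all
$v\in C$ share a greedy action at each state.} Label that action $1$, so that
$\Delta_v(s)=q_v(s,1)-q_v(s,0)\ge0$, and let
$p_s=\pi_\theta(1|s)=1/(1+e^{-\theta(s)})$. The $s$-th coordinate of $M$ is
$M_s=\mu_\theta(s)\Delta_v(s)p_s(1-p_s)$. We may take
$F=(\max_{s,v}\Delta_v(s))\sum_sp_s$, because then $0\le M_s\le\partial_sF$.
\end{enumerate}

\citet{pb} further assume that $\pi_\theta$, $\nabla\mu_\theta$ and $V^\theta$ are
Lipschitz in $\theta$, and that $c_\alpha/c_\gamma$ is small. We assume none of
these. Their conditions $2\sigma<3\nu$ and $2\sigma-\nu<1$ are needed only to make
the bound tend to zero.

\subsection{Sample Complexity Results}

The three errors are measured by
\[
y_k=L_k-L(\theta_k),\qquad
m_t=\Av_t\big[\|M(\theta_k,v_k)\|^2\big],\qquad
z_k=v_k-v^*(\theta_k).
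\]

\begin{theorem}[Convergence of the average reward estimate]\label{thm:reward}
Under Assumptions \ref{as:feat}, \ref{as:erg} and \ref{as:score},
\[
\Av_t[y_k^2]=\cO\big(t^{\nu-1}+t^{-\nu}+m_t\big).
\]
\end{theorem}

\begin{theorem}[Convergence of the actor]\label{thm:actor}
Under Assumptions \ref{as:feat} and \ref{as:erg}--\ref{as:ascent},
\[
m_t=\cO\big(t^{\nu-1}+t^{-\nu}\big).
\]
\end{theorem}

\begin{theorem}[Convergence of the critic]\label{thm:critic}
Under Assumptions \ref{as:feat}--\ref{as:score}, as $t\to\infty$,
\begin{equation}\label{eq:general}
\frac{1}{1+t-\tau_t}\sum_{k=\tau_t}^{t}\EE\|z_k\|^2
=\cO\big(t^{\sigma-1}+t^{\sigma-2\nu}+t^{2(\sigma-\nu)}m_t\big).
\end{equation}
If Assumption~\ref{as:ascent} also holds, then
\begin{equation}\label{eq:main}
\frac{1}{1+t-\tau_t}\sum_{k=\tau_t}^{t}\EE\|z_k\|^2
=\cO(t^{\sigma-2\nu})+\cO(t^{2\sigma-\nu-1})+\cO(t^{2\sigma-3\nu}).
\end{equation}
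\end{theorem}

The three theorems come from applying Lemma~\ref{lem:drift} to $\frac12y_k^2$,
$-F(\theta_k)$ and $\frac12\|z_k\|^2$, respectively. See
Appendices~\ref{app:reward}--\ref{app:critic}.

\begin{corollary}\label{cor:PB}
Under the hypotheses of \citet{pb}, the bound \eqref{eq:PB} holds. In fact, its
left side is $\cO(t^{\sigma-1}+t^{\sigma-2\nu})$.
\end{corollary}

\begin{proof}
Those hypotheses include Assumptions \ref{as:feat}--\ref{as:score} and
\eqref{eq:cross}. By case (i), Assumption~\ref{as:ascent} holds, so
\eqref{eq:main} gives \eqref{eq:PB}. Case (i) also gives $m_t=0$, so the second
claim follows from \eqref{eq:general}.
\end{proof}

Now take $\nu=1/2$ and $\sigma=1/2+\kappa$ with $0<\kappa<1/4$. The bound
\eqref{eq:main} becomes $\cO(t^{2\kappa-1/2})$, which is at most $\epsilon$ after
$\cO(\epsilon^{-2/(1-4\kappa)})$ samples. For any $\delta>0$, a small enough
$\kappa$ therefore gives a sample complexity of $\cO(\epsilon^{-(2+\delta)})$.

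\section{A Counterexample under the Usual Lipschitz Condition}

Since \eqref{eq:cross} forces a constant policy, it is natural to ask whether
\eqref{eq:PB} survives when \eqref{eq:cross} is required only for
$(s',a')=(s,a)$. It does not. Let $S=A=\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, and let
the next state be the action just taken. Take $d=d_1=1$, $C=[-1,1]$ and
\begin{equation}\label{eq:example}
r(s,a)=\sin(a-s),\qquad \phi(s)=\cos2s,\qquad
\pi_\theta(a|s)=\tfrac14+\tfrac18\cos(a-\theta).
\end{equation}

\begin{theorem}\label{thm:example}
The example \eqref{eq:example} satisfies Assumptions
\ref{as:feat}--\ref{as:score}, and $\pi_\theta$, $\nabla\mu_\theta$ and $V^\theta$
are Lipschitz in $\theta$. Nevertheless, for all $0<\nu<\sigma<1$, all
$c_\alpha,c_\beta,c_\gamma>0$ and all initial values, we have $m_t=1/256$ and
\[
\liminf_{t\to\infty}\ \frac{1}{1+t-\tau_t}\sum_{k=\tau_t}^{t}\EE z_k^2
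\ \ge\ \frac1{512}.
\]
\end{theorem}

\begin{proof}
The computation is in Appendix~\ref{app:example}.
\end{proof}

\begin{remark}
The agent is playing a game like rock-paper-scissors against its own previous
move. Turning the policy a little further always looks profitable, although every
policy in the class has average reward zero. The policy therefore keeps rotating,
and $v^*(\theta_k)$ oscillates too quickly for the slow critic to follow.
\end{remark}

\section{Future Work}

By \eqref{eq:general}, any estimate $m_t=o(t^{-2(\sigma-\nu)})$ makes the averaged
critic error tend to zero. It would be useful to find conditions for this that
allow the greedy policy to change with the critic. A tabular softmax actor with an
exact representation of the value function is a natural first case.

\appendix
\section{Appendix}

We prove two lemmas, apply them to the three recursions, and then verify the
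counterexample. Assumptions \ref{as:feat}, \ref{as:erg} and \ref{as:score} are in
force throughout. Assumption~\ref{as:neg} is used only in statements that involve
$v^*$.

\subsection{Supporting Lemmas}

Sums and products of regular functions are regular, and the same holds for smooth
functions. If a smooth matrix function $H$ has a bounded inverse, then the inverse
is smooth. This follows from the identities
$H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$ and
$\partial_i(H^{-1})=-H^{-1}(\partial_iH)H^{-1}$.

\begin{lemma}\label{lem:smooth}
The functions $\pi_\theta$, $\mu_\theta$, $L(\theta)$ and $v^*(\theta)$ are
smooth. There is a smooth matrix function $Z_\theta$ with
$(I-P_\theta)Z_\theta=I-\one\mu_\theta^\top$.
\end{lemma}

\begin{proof}
The identity $\nabla\pi_\theta=\pi_\theta\psi_\theta$ shows first that
$\pi_\theta$ is regular, and then that it is smooth. Fix a probability vector $p$
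on $S$. The matrix $H_\theta=I-P_\theta+\one p^\top$ is smooth and satisfies
$\mu_\theta^\top H_\theta=p^\top$.

Suppose that $H_\theta h=g$. Then $p^\top h=\mu_\theta^\top g$, so
$(I-P_\theta)h=g-\one\mu_\theta^\top g$. Multiplying by $P_\theta^n$ and summing
over $n\ge0$, we obtain from Assumption~\ref{as:erg} that
\[
\|h-\one\mu_\theta^\top h\|_\infty
=\Big\|\sum_{n\ge0}(P_\theta^n-\one\mu_\theta^\top)g\Big\|_\infty
\le\frac{2b}{1-\rho}\|g\|_\infty .
\]
Any two entries of $h$ thus differ by at most $4b\|g\|_\infty/(1-\rho)$. Since
$|p^\top h|\le\|g\|_\infty$, it follows that
$\|h\|_\infty\le(1+4b/(1-\rho))\|g\|_\infty$. Hence $Z_\theta=H_\theta^{-1}$
exists and is bounded, so it is smooth.

Therefore $\mu_\theta^\top=p^\top Z_\theta$ is smooth, and
$(I-P_\theta)Z_\theta=(H_\theta-\one p^\top)Z_\theta=I-\one\mu_\theta^\top$. The
functions $L$, $\Ab_\theta$ and $\bb_\theta$ are finite sums of products of smooth
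functions. Finally, $\|\Ab_\theta^{-1}\|\le1/\lambda$, so
$v^*=-\Ab_\theta^{-1}\bb_\theta$ is smooth.
\end{proof}

As soon as $\gamma_k\le1$ we have $|L_{k+1}|\le\max(|L_k|,U_r)$. Thus
$|L_k|\le U$ for all $k$, with a deterministic $U$. For $k\ge1$, the iterate
$x_k=(\theta_k,v_k,L_k)$ lies in $X=\RR^d\times C\times[-U,U]$, and
$\delta_k=\cO(1)$. Since $\Gamma$ is nonexpansive and fixes $v_k$,
\begin{equation}\label{eq:steps}
\|v_{k+1}-v_k\|=\cO(\beta_k),\qquad \|x_{k+1}-x_k\|=\cO(\alpha_k).
\end{equation}
For a smooth function $G$ with derivative $DG$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
G(\theta_{k+1})=G(\theta_k)+\alpha_k\,DG(\theta_k)\,\delta_k\psi_k+\cO(\alpha_k^2).
\end{equation}

Write $\xi_k=(s_k,a_k,s_{k+1})$. For a function $f$ of $x=(\theta,v,\ell)\in X$
and $\xi=(s,a,s')$, let $\bar f(x)=\EE_\theta[f(x,\xi)]$ be its stationary mean.
The next lemma allows us to replace each sampled term in a one-step inequality by
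its stationary mean.

\begin{lemma}[Drift inequality]\label{lem:drift}
Let each of $\eta,\eta'$ be one of the sequences $\alpha,\beta,\gamma$. Let
$f(x,\xi)$ and $g(x,\xi)$ be real-valued and regular in $x\in X$. Suppose that
uniformly bounded random variables $W_k$ satisfy
\begin{equation}\label{eq:onestep}
W_{k+1}\le W_k-\eta_kf(x_k,\xi_k)+\eta_k'g(x_k,\xi_k)+\cO(\alpha_k^2),
\qquad k\ge1 .
\end{equation}
Then
\[
\Av_t\big[\bar f(x_k)\big]\le
\Av_t\Big[\frac{\eta_k'}{\eta_k}\,\bar g(x_k)\Big]
+\cO\Big(\frac{t^{-1}+t^{-2\nu}}{\eta_t}\Big).
\]
\end{lemma}

\begin{proof}
Put $f_1(x,s)=\sum_{a,s'}\pi_\theta(a|s)P(s'|s,a)f(x,(s,a,s'))$ and
$h(x,\cdot)=Z_\theta f_1(x,\cdot)$. By Lemma~\ref{lem:smooth}, $h$ is regular in
$x$ and solves the Poisson equation
\[
f_1(x,\cdot)-\bar f(x)\one=h(x,\cdot)-P_\theta h(x,\cdot).
\]
The iterate $x_k$ is determined by $(s_0,a_0,\dots,s_k)$. Conditioning on this
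history gives
\[
\EE\big[f(x_k,\xi_k)-\bar f(x_k)\big]=\EE\big[h(x_k,s_k)-h(x_k,s_{k+1})\big].
\]
By \eqref{eq:steps}, $h(x_k,s_{k+1})=h(x_{k+1},s_{k+1})+\cO(\alpha_k)$. Also,
$\eta_k=\cO(\alpha_k)$ and
$\eta_k-\eta_{k+1}=\cO(\alpha_k/k)=\cO(\alpha_k^2)$. The bounded sequence
$u_k=\eta_k\EE h(x_k,s_k)$ therefore satisfies
\[
\eta_k\EE f(x_k,\xi_k)=\eta_k\EE\bar f(x_k)+u_k-u_{k+1}+\cO(\alpha_k^2).
\]
The same identity holds for $g$ and $\eta'$, with a bounded sequence $u_k'$. Take
expectations in \eqref{eq:onestep} and set $w_k=\EE W_k-u_k+u_k'$. Then
\[
\eta_k\EE\bar f(x_k)\le\eta_k'\EE\bar g(x_k)+w_k-w_{k+1}+\cO(\alpha_k^2).
\]
Divide by $t\eta_k$ and sum over $1\le k\le t$. The claim follows from
\[
\sum_{k=1}^t\frac{w_k-w_{k+1}}{\eta_k}\le\frac{2\sup_k|w_k|}{\eta_t},
\qquad
\sum_{k=1}^t\frac{\alpha_k^2}{\eta_k}=\cO\Big(\frac{t^{1-2\nu}}{\eta_t}\Big).
\]
The first bound is summation by parts, since $1/\eta_k$ increases. The second
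holds because $\alpha_k^2/\eta_k$ is a constant times a power of $1+k$ whose
exponent is at least $-\nu>-1$.
\end{proof}

We shall build $f$ and $g$ from the functions
\[
y=\ell-L(\theta),\quad z=v-v^*(\theta),\quad
\delta=r(s,a)-\ell+(\phi(s')-\phi(s))^\top v,\quad \psi=\psi_\theta(s,a),
\]
and from derivatives of smooth functions. All of these are regular on $X$. The
three update directions have stationary means
\begin{equation}\label{eq:means}
\EE_\theta[r-\ell]=-y,\qquad
\EE_\theta[\delta\psi]=M(\theta,v),\qquad
\EE_\theta[\delta\phi(s)]=\Ab_\theta z-y\,\EE_\theta[\phi(s)].
\end{equation}
The second identity holds for every $\ell$ because of \eqref{eq:score}. The third
uses $\Ab_\theta v+\bb_\theta=\Ab_\theta z$.

\subsection{Convergence of the Average Reward Estimate}\label{app:reward}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
By \eqref{eq:taylor} with $G=L$,
\[
y_{k+1}=y_k+\gamma_k(r_k-L_k)
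-\alpha_k\langle\nabla L(\theta_k),\delta_k\psi_k\rangle+\cO(\alpha_k^2).
\]
Squaring shows that $W_k=\frac12y_k^2$ satisfies \eqref{eq:onestep} with
\[
\eta=\gamma,\qquad f=y(\ell-r),\qquad
\eta'=\alpha,\qquad g=-y\langle\nabla L,\delta\psi\rangle .
\]
By \eqref{eq:means}, $\bar f=y^2$ and $\bar g=-y\langle\nabla L,M\rangle$. The
ratio $\alpha_k/\gamma_k$ is constant, so Young's inequality gives
$(\alpha_k/\gamma_k)\bar g\le\frac12y^2+\cO(\|M\|^2)$. Lemma~\ref{lem:drift} now
yields $\frac12\Av_t[y_k^2]=\cO(m_t+t^{\nu-1}+t^{-\nu})$.
\end{proof}

\subsection{Convergence of the Actor}\label{app:actor}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
By \eqref{eq:taylor} with $G=F$, the sequence $W_k=-F(\theta_k)$ satisfies
\eqref{eq:onestep} with $\eta=\alpha$, $f=\langle\nabla F,\delta\psi\rangle$ and
$g=0$. By \eqref{eq:means} and Assumption~\ref{as:ascent},
$\bar f=\langle\nabla F,M\rangle\ge\|M\|^2$. Lemma~\ref{lem:drift} gives
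$m_t=\cO(t^{\nu-1}+t^{-\nu})$.
\end{proof}

\subsection{Convergence of the Critic}\label{app:critic}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
The projection $\Gamma$ is nonexpansive and fixes $v^*(\theta_{k+1})$. Together
with \eqref{eq:taylor} for $G=v^*$, this gives
\begin{align*}
\|z_{k+1}\|&\le\|v_k+\beta_k\delta_k\phi(s_k)-v^*(\theta_{k+1})\|\\
&=\|z_k+\beta_k\delta_k\phi(s_k)-\alpha_kDv^*(\theta_k)\,\delta_k\psi_k\|
+\cO(\alpha_k^2).
\end{align*}
Squaring shows that $W_k=\frac12\|z_k\|^2$ satisfies \eqref{eq:onestep} with
\[
\eta=\beta,\qquad f=-\langle z,\delta\phi(s)\rangle,\qquad
\eta'=\alpha,\qquad g=-\langle z,Dv^*\,\delta\psi\rangle .
\]
For $k\le t$ we have $\alpha_k/\beta_k=\cO(t^{\sigma-\nu})$. By \eqref{eq:means},
Assumption~\ref{as:neg} and Young's inequality,
\begin{align*}
\bar f&\ge\lambda\|z\|^2-|y|\,\|z\|\ge\frac{3\lambda}{4}\|z\|^2-\frac{y^2}{\lambda},\\
\frac{\alpha_k}{\beta_k}\,\bar g&=-\frac{\alpha_k}{\beta_k}\langle z,Dv^*M\rangle
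\le\frac{\lambda}{4}\|z\|^2+\cO\big(t^{2(\sigma-\nu)}\big)\|M\|^2 .
\end{align*}
Lemma~\ref{lem:drift} therefore yields
\[
\frac\lambda2\Av_t\big[\|z_k\|^2\big]\le\frac1\lambda\Av_t[y_k^2]
+\cO\big(t^{\sigma-1}+t^{\sigma-2\nu}+t^{2(\sigma-\nu)}m_t\big).
\]
Since $\nu<\sigma$, Theorem~\ref{thm:reward} shows that the last term absorbs
$\Av_t[y_k^2]$. For large $t$ we have $1\le\tau_t\le t/2$, so the left side of
\eqref{eq:general} is at most $2\Av_t[\|z_k\|^2]$. This proves
\eqref{eq:general}.

Under Assumption~\ref{as:ascent}, Theorem~\ref{thm:actor} gives
$t^{2(\sigma-\nu)}m_t=\cO(t^{2\sigma-\nu-1}+t^{2\sigma-3\nu})$. As
$t^{\sigma-1}\le t^{2\sigma-\nu-1}$, we obtain \eqref{eq:main}.
\end{proof}

\subsection{Verification of the Counterexample}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
The policy is a trigonometric polynomial in $\theta$ and is at least $1/8$, so
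Assumption~\ref{as:score} holds. Assumption~\ref{as:feat} holds because
$\phi(s)=\pm1$. The law of the next state does not depend on the current one.
Hence the chain reaches $\mu_\theta(s)=\frac14+\frac18\cos(s-\theta)$ in one step,
and Assumption~\ref{as:erg} holds.

Summing over the four angles gives
\[
\sum_s\mu_\theta(s)e^{is}=\tfrac14e^{i\theta},\qquad
\sum_s\mu_\theta(s)\phi(s)=0 .
\]
Since $q_v(s,a)=\sin(a-s)+v\phi(a)$, it follows that
$\sum_a\pi_\theta(a|s)q_v(s,a)=\frac14\sin(\theta-s)$ for every $v$. With $v=0$,
this is the expected reward at $s$. Consequently $L(\theta)=0$ and
$V^\theta(s)=\frac14\sin(\theta-s)$, and the stated Lipschitz properties hold.
Using \eqref{eq:M} and the independence of $s$ and $s'$, we also find
\begin{gather*}
M(\theta,v)=\tfrac14\sum_s\mu_\theta(s)\cos(\theta-s)=\tfrac1{16},
\qquad \Ab_\theta=-1,\\
\bb_\theta=\tfrac14\sum_s\mu_\theta(s)\sin(\theta-s)\cos2s
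=\tfrac1{64}\sum_s\sin(2\theta-2s)\cos2s=\tfrac1{16}\sin2\theta .
\end{gather*}
Thus $m_t=1/256$ and $v^*(\theta)=\frac1{16}\sin2\theta\in C$, and
Assumption~\ref{as:neg} holds with $\lambda=1$.

To bound the critic error from below, put
$G(\theta,v)=v\cos2\theta-\frac1{128}\sin4\theta$. Then
\[
z^2=v^2+\tfrac1{512}-\tfrac18v\sin2\theta-\tfrac1{512}\cos4\theta
=v^2+\tfrac1{512}+\tfrac1{16}\,\partial_\theta G .
\]
The function $G$ is $1$-Lipschitz in $v$, and is smooth in $\theta$ uniformly over
$v\in C$. By \eqref{eq:steps} and \eqref{eq:taylor}, $W_k=G(\theta_k,v_k)$
satisfies \eqref{eq:onestep} with $\eta=\alpha$,
$f=-(\partial_\theta G)\,\delta\psi$, $\eta'=\beta$ and a constant $g$. Here
$\bar f=-\frac1{16}\partial_\theta G\ge\frac1{512}-z^2$. Lemma~\ref{lem:drift}
gives
\[
\tfrac1{512}-\Av_t[z_k^2]\le\cO\big(t^{\nu-\sigma}+t^{\nu-1}+t^{-\nu}\big),
\]
and the right side tends to zero. The $z_k$ are bounded and
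$\tau_t=\cO(\log t)$, so starting the average at $k=\tau_t$ does not change its
lower limit.
\end{proof}

\end{document}
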